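\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{A Short Construction of Separable Contraction Metrics for Scalar
Nodes with Bounded Cooperative Linear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Separable metrics certify contraction of a network with one weight per node.
Manchester and Slotine showed that, for scalar nonlinear nodes with
cooperative linear coupling, a state-independent contraction metric can be
replaced by a diagonal one. Their proof is a reduction to a theorem of Khong
and Rantzer. In this paper we give a direct proof without that theorem: the
weights are an explicit ratio, and the contraction inequality follows from a
sum of squares. We assume that the entries of the Jacobian are bounded above.
This is weaker than a bound used tacitly in the original proof, and we show
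that the statement is false if the coupling may be unbounded. The weights are
locally Lipschitz in time, and can be taken smooth under the piecewise
continuity used in the original proof.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A quadratic certificate of stability for a network of $n$ scalar systems has
on the order of $n^2$ coefficients, however sparse the network may be. A
{\em separable} certificate, with one term for each node, has only $n$. It is
therefore useful to know when nothing is lost by asking for one
\citep{dirr}.

For stable positive linear time-invariant systems the answer is classical
\citep{berman}. There are positive vectors $p,q$ for which $Aq$ and $A'p$ are
negative, and the ratios $p_i/q_i$ are the weights of a diagonal Lyapunov
function, see \citet[Proposition 1]{rantzer}. \citet{khong} established that
diagonal Lyapunov functions also exist for exponentially stable positive
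systems with bounded time-varying coefficients.

For nonlinear systems, the same question can be asked of contraction metrics
\citep{lohmiller}. \citet{manchester} considered scalar nonlinear nodes with
cooperative linear coupling. Their main theorem says that if such a network
has a contraction metric depending only on time, then it has a diagonal one.
They pass to a linear comparison system, obtain a Lyapunov function for it
from the theorem of Khong and Rantzer, extract a rate, and transfer the result
back to the network. Later work on monotone systems includes the weighted
$l^1$ and $l^\infty$ conditions of \citet{coogan} and the converse theorems of
\citet{kawano}.

Here we keep the comparison system and replace the remaining steps, including
the theorem of Khong and Rantzer, by a formula and one computation. Only
elementary facts about linear differential equations are used. We assume that
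the Jacobian is bounded above entry by entry. This holds in every case that
the original proof covers, and it cannot be omitted. We obtain locally
Lipschitz weights for every rate below the given one, and smooth weights when
the comparison system is piecewise continuous.

Several ingredients are borrowed. The comparison system is that of
\citet{manchester}, the ratio $p_i/q_i$ is the classical one, and integrating
a transition matrix is the usual method of converse Lyapunov theory. The sum
of squares is the quadratic case of the general relative entropy identity of
\citet{michel}. We have not been able to consult the proofs in \citet{khong}
and \citet{kawano}, and claim no priority for the use of forward and adjoint
vectors in the time-varying setting. Our contribution is a choice of these
vectors that needs neither lower estimates nor strict inequalities.

\section{Notation and Preliminaries}

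Inequalities between vectors hold entry by entry, and those between symmetric
matrices are in the semidefinite order. A prime denotes transposition, $\one$
is the vector of ones, and $\|\cdot\|$ is the spectral norm. Time ranges over
$[0,\infty)$.

Consider a system $\dot x=f(x,t)$ on $\RR^n$ with Jacobian
$J(x,t)=\partial f/\partial x$. A {\em metric} is a locally Lipschitz
symmetric matrix function $M(t)$ that is {\em uniformly bounded}, i.e.
$\alpha_1I\le M(t)\le\alpha_2I$ for constants $\alpha_2\ge\alpha_1>0$. The
system is {\em contracting with rate} $\lambda>0$ with respect to $M$ if, for
almost every $t$ and all $x$,
\begin{equation}\label{eq:contr}
\dot M+J'M+MJ\le-2\lambda M.
\end{equation}
The metric is {\em sum-separable} if $M(t)$ is diagonal. Smooth metrics are
treated in Section~\ref{sec:smooth}.

Let $A(t)$ be measurable and locally bounded, and let $\Phi(t,s)$ be the
transition matrix of $\dot z=A(t)z$. This system is {\em positive} if
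$A_{ij}\ge0$ for $i\ne j$. In that case $\Phi(t,s)$ has non-negative entries
for $t\ge s$. Indeed, choose $a$ so that $A+aI$ has non-negative entries on
$[s,t]$. Then so do all terms of its Peano--Baker series, whose sum is
$e^{a(t-s)}\Phi(t,s)$.

The following is the result on which the original proof rests, with the
hypotheses under which it is quoted there. We state it for comparison and do
not use it.

\begin{thm}[\citealp{khong}]\label{thm:kr}
Let $A(t)$ be piecewise continuous and bounded. If $\dot z=A(t)z$ is positive
and uniformly exponentially stable, then $\dot P+A'P+PA\le-\nu I$ for some
uniformly bounded diagonal $P(t)$ and some $\nu>0$.
\end{thm}

\section{Problem Statement}\label{sec:problem}

The networks in question have the form
\begin{equation}\label{eq:sys}
\dot x_i=g_i(x_i,t)+\sum_{j=1}^nk_{ij}(t)x_j,\quad i=1,\dots,n,
\end{equation}
where $g_i$ is smooth in $x_i$, both $g_i$ and $k_{ij}$ are piecewise
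continuous in $t$, and $k_{ij}\ge0$ for $i\ne j$. We assume that, for some
$b\ge0$,
\begin{equation}\label{eq:bound}
J_{ij}(x,t)\le b\quad\text{for all } i,j,x,t.
\end{equation}
The problem is to turn a contraction metric $M(t)$ for \eqref{eq:sys} into a
sum-separable one.

Let $\bar J(t)=\sup_xJ(x,t)$, taken entry by entry. It is measurable and
locally bounded below, because $\sup_{x_i}\partial g_i/\partial x_i$ is the
supremum of the countably many piecewise-continuous functions
$(g_i(u,t)-g_i(v,t))/(u-v)$ with $u\ne v$ rational. By \eqref{eq:bound} it is
bounded above.

\begin{rem}
The statement in \citet[Section 5]{manchester} bounds
$\partial g_i/\partial x_i$ above but mentions no bound on the $k_{ij}$. Its
proof, however, applies Theorem~\ref{thm:kr} to $\bar J$, and so requires
$\bar J$ to be piecewise continuous and bounded on both sides. Condition
\eqref{eq:bound} keeps only the upper bound. It also follows from the printed
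hypotheses whenever the $k_{ij}$ are bounded. With no bound on the $k_{ij}$
the statement is false, as shown in Section~\ref{sec:example}.
\end{rem}

\section{Main Result}

\begin{thm}\label{thm:main}
Let the system \eqref{eq:sys} satisfy \eqref{eq:bound} and be contracting with
rate $\lambda$ with respect to a metric $M(t)$. Then, for each
$\mu\in(0,\lambda)$, it is contracting with rate $\mu$ with respect to a
uniformly bounded, locally Lipschitz, sum-separable metric
\[
\delta'D(t)\delta=\sum_im_i(t)\delta_i^2 .
\]
\end{thm}

\begin{pf}
Let $A=\bar J+\mu I$, and let $\Phi$ be the transition matrix of the positive
system $\dot z=Az$. The state enters $J$ only on the diagonal, where $J_{ii}$
involves only $x_i$. Hence the suprema can be approached simultaneously, and
\eqref{eq:contr} holds with $\bar J$ in place of $J$. So
$\frac{d}{dt}z'Mz\le-2(\lambda-\mu)z'Mz$, which gives
\begin{equation}\label{eq:decay}
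\|\Phi(t,s)\|\le\kappa e^{-(\lambda-\mu)(t-s)},\quad t\ge s,
\end{equation}
with $\kappa=\sqrt{\alpha_2/\alpha_1}$.

Put $c=nb+\mu$, so that $A\one\le c\one$ and $A'\one\le c\one$. Define
$m_i=p_i/q_i$, where
\begin{equation}\label{eq:pq}
\begin{aligned}
q(t)&=\one+c\int_0^t\Phi(t,s)\one\,ds,\\
p(t)&=\one+c\int_t^\infty\Phi(s,t)'\one\,ds.
\end{aligned}
\end{equation}
The integrands are non-negative, so by \eqref{eq:decay} every $p_i$ and $q_i$
lies between $1$ and $C=1+c\kappa\sqrt n/(\lambda-\mu)$. Thus
$C^{-1}I\le D\le CI$. Writing $\Phi(t,s)=\Phi(t,0)\Phi(s,0)^{-1}$ shows that
$p,q$ are locally Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:super}
\begin{aligned}
\dot q&=A(q-\one)+c\one\ \ge\ Aq,\\
-\dot p&=A'(p-\one)+c\one\ \ge\ A'p.
\end{aligned}
\end{equation}

Now take any $x,\delta\in\RR^n$ and write $\delta_i=q_ir_i$. The matrix
$A-(J+\mu I)$ is diagonal and non-negative. Using this fact and then
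\eqref{eq:super},
\begin{align*}
&\delta'(\dot D+J'D+DJ+2\mu D)\delta
 \ \le\ \delta'\dot D\delta+2\delta'DA\delta\\
&\quad=\sum_j\dot p_jq_jr_j^2-\sum_ip_i\dot q_ir_i^2
   +2\sum_{i,j}p_iA_{ij}q_jr_ir_j\\
&\quad\le-\sum_{i,j}p_iA_{ij}q_j\,(r_i-r_j)^2\ \le\ 0,
\end{align*}
since the terms with $i=j$ vanish and $A_{ij}=k_{ij}\ge0$ otherwise.
\end{pf}

\begin{rem}
Three choices keep the argument short. The rate $\mu$ is put into $A$ at the
start, so no strict inequality has to be made uniform in time. The leading
terms $\one$ in \eqref{eq:pq} give the lower bounds on $p$ and $q$ without any
estimate, whereas the integrals alone can tend to zero (take $n=1$ and
$A=-1-t$). Finally, the sum of squares replaces the Perron--Frobenius
criterion by which the weights $p_i/q_i$ are usually verified, even for
constant $A$.
\end{rem}

\begin{rem}
The metric $M$ is used only to obtain \eqref{eq:decay}. With $g_i=0$, the last
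two paragraphs of the proof therefore also prove Theorem~\ref{thm:kr}, and do
so without a lower bound on the diagonal coefficients.
\end{rem}

\section{Additional Results}

This section relates the hypotheses and conclusion of Theorem~\ref{thm:main}
to the original statement. Neither result is needed in the proof above.

\subsection{Unbounded Coupling and Loss of Rate}\label{sec:example}

\begin{prop}
Let $\mu\in[0,1]$ and $k(t)=e^{2(1-\mu)t}$. The system
\[
\dot x_1=-x_1,\qquad \dot x_2=-x_2+k(t)(x_1-x_2)
\]
is contracting with rate $1$ with respect to a constant metric. However, no
locally Lipschitz diagonal $D(t)\ge\alpha I$ with $\alpha>0$ satisfies
$\dot D+J'D+DJ\le-2\mu D$ almost everywhere.
\end{prop}

\begin{pf}
Along $\dot\delta=J\delta$ we have $\dot\delta_1=-\delta_1$ and
$\dot\delta_2-\dot\delta_1=-(1+k)(\delta_2-\delta_1)$. Hence
$V=\delta_1^2+(\delta_2-\delta_1)^2$ satisfies $\dot V\le-2V$.

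Suppose that $D=\mathrm{diag}(m_1,m_2)$ has the stated properties. Let
$v=(2,1)'$ and $W=v'Dv>0$. Since $Jv=-v+(0,k)'$, evaluating the matrix
inequality at $v$ gives $\dot W\le2(1-\mu)W-2km_2$. Therefore
\[
\frac{d}{dt}\,\frac{W}{k}\le-2m_2\le-2\alpha,
\]
and $W$ eventually becomes negative, a contradiction.
\end{pf}

This system has the form \eqref{eq:sys}, with $g_i=-x_i$ and
$k_{21}=-k_{22}=k$. For $\mu=0$ it meets all the printed hypotheses of the
original theorem, yet no diagonal metric $D(t)$ certifies any rate. So
\eqref{eq:bound} cannot be omitted. For $\mu=1$ it satisfies
\eqref{eq:bound}, and shows that Theorem~\ref{thm:main} does not extend to
$\mu=\lambda$.

\subsection{Smooth Weights}\label{sec:smooth}

If $\bar J$ is piecewise continuous, as it is taken to be in the original
proof, then \eqref{eq:super} shows that the weights are already piecewise
continuously differentiable. Their corners can also be removed.

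\begin{prop}
If $\bar J$ is piecewise continuous, then the weights in
Theorem~\ref{thm:main} can be taken infinitely differentiable, with the
contraction inequality holding at every $t$.
\end{prop}

\begin{pf}
Let $B=b+\mu+1$. Choose a smooth $\tilde A(t)$ with
$A_{ij}\le\tilde A_{ij}\le B$ for all $t$ and
$\int_0^\infty\|\tilde A-A\|\,dt\le1$. For each entry, this is done by taking
the constant $B$ on sufficiently short intervals around the discontinuities,
covering the rest of the axis by intervals on which some constant lies between
$A_{ij}(t)$ and $A_{ij}(t)+e^{-t}/(2n)$, and joining these constants with a
smooth partition of unity.

By variation of constants and Gronwall's inequality, the transition matrix of
the positive system $\dot z=\tilde Az$ satisfies \eqref{eq:decay} with
$\kappa e^{\kappa}$ in place of $\kappa$. Use it in \eqref{eq:pq}, with
$c=nB$. The resulting $p,q$ are smooth, bounded and at least $\one$, and for
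every $t$
\[
\dot q\ge\tilde Aq\ge Aq,\qquad -\dot p\ge\tilde A'p\ge A'p.
\]
The last paragraph of the proof of Theorem~\ref{thm:main} now applies
unchanged.
\end{pf}

\section{Conclusions}

For scalar nodes with cooperative linear coupling and a Jacobian bounded
above, a state-independent contraction metric can be replaced by the diagonal
metric with weights $p_i/q_i$ given by \eqref{eq:pq}, at an arbitrarily small
cost in rate. Verifying this takes one sum of squares and no prior result on
diagonal stability. The argument relies on the entries of the Jacobian
approaching their suprema simultaneously, so it does not address the wider
question of \citet{manchester} about general monotone contracting systems.

\end{document}
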